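# A short proof of termination for the variance algorithm

Claude

*Autonomous unpublished manuscript*

*A short proof is given of Davidon's termination theorem for his variance algorithm. Suppose that the function is a quadratic in N variables with a unique minimum, that the first variance estimate is positive definite, and that the bounds on changes in the estimate never intervene. Then at most N iterations are completed, the estimate is exact if all N are used, and the exact minimum is returned if the tolerance is small enough. The proof needs no hereditary property. It rests on a known factorization, by which each update multiplies the error in the estimate by a matrix that annihilates a non-zero vector in the range of that error.*

## 1. Introduction

The variance algorithm (Davidon, 1968) minimizes a function while estimating the inverse of its matrix of second derivatives. It is a safeguarded form of what is now called the symmetric rank-one method (see also Broyden, 1967). Davidon's main result, his Theorem 7, concerns its termination on quadratic functions, and is proved in full as Theorem 3 below. We keep his terminology.

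DEFINITION: The *true variance*, $V_T$, of a function $\phi$ on $\mathbb R^N$ is the inverse of its matrix of second derivatives.

When $V_T$ is constant, the gradient is an affine function of position. The gradients $g$ and $g^*$ at any two points $x$ and $x^*$ then satisfy

$$V_T(g^*-g)=x^*-x. \tag{1}$$

The earlier proofs known to me have two parts. One is the hereditary property, that an estimate which is correct on some vector remains so after the update. The other is that the update makes the estimate correct on a new vector. The textbook proof combines these by an induction over all past steps, which it assumes to be linearly independent (Nocedal and Wright, 2006, Theorem 6.1). Davidon combines them more economically, through a growing chain of subspaces. The shortest form of his argument says that the null space of the error is preserved and gains a vector. This form appears, for estimates that bound the matrix of second derivatives from above, in Lin, Ye and Zhang (2021, Appendix B.2) and in Ye, Lin, Zhang and Chang (2021, Lemma 8).

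Here the two parts are replaced by one factorization, which is not itself new. The update of the error is an instance of the rank reduction formula of Wedderburn (1934, p. 69), surveyed by Chu, Funderlic and Golub (1995). Its expression as multiplication by a projection is recorded, for example, by Kędzierski (2024, Lemma 5.6), after a proof of the rank formula by null spaces. Projections also underlie O'Leary's (1995) account of Broyden's non-symmetric method. The point of this note is that the factorization alone proves termination. I have not seen it used in this way for the present algorithm, though so elementary an argument may have been noticed before. None of the cited results is assumed below.

## 2. The algorithm

Vectors are columns, and $u\cdot v=u^{\mathsf T}v$. The data are a point $x^{(0)}$, a symmetric matrix $V^{(0)}$, bounds $0<\alpha<1<\beta$, and a tolerance $\epsilon>0$. Iteration $n=0,1,\dots$ starts from a point $x$, its gradient $g$, and an estimate $V=V^{(n)}$. A superscript $+$ refers to the next iteration.

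(1) Put $x^*=x-Vg$, and let $g^*$ be the gradient there.

(2) Put $r=Vg^*$ and $\rho=g^*\cdot r$. If $\rho<\epsilon$, stop and return $x^*$.

(3) Put $\gamma=-g\cdot r/\rho$ and $V^+=V+(\lambda-1)\,rr^{\mathsf T}/\rho$, where

$$
\lambda=\begin{cases}
\beta & \text{if } -\frac{\beta}{\beta-1}\le\gamma<-\frac{\beta}{\beta+1},\\[2pt]
-\gamma/(\gamma+1) & \text{if } -\frac{\beta}{\beta+1}\le\gamma<-\frac{\alpha}{1+\alpha},\\[2pt]
\alpha & \text{if } -\frac{\alpha}{1+\alpha}\le\gamma<\frac{\alpha}{1-\alpha},\\[2pt]
\gamma/(\gamma+1) & \text{otherwise.}
\end{cases}
$$

(4) Take $x^+=x^*$ if $\phi(x^*)<\phi(x)$, and $x^+=x$ otherwise.

An iteration is *complete* if it passes the test in Step 2, so that $\rho>0$ and hence $r\ne0$. As in Davidon's paper, the final pass, which stops at Step 2, is not counted. Every estimate is symmetric.

We need only two features of the rule for $\lambda$. It is positive in all four cases, and

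$$\alpha\le\gamma/(\gamma+1)\le\beta\quad\text{implies}\quad\lambda=\gamma/(\gamma+1). \tag{2}$$

Indeed, the premise means that $\gamma\ge\alpha/(1-\alpha)$ or $\gamma\le-\beta/(\beta-1)$. This is the fourth case, together with the endpoint $\gamma=-\beta/(\beta-1)$, at which $\lambda=\beta=\gamma/(\gamma+1)$.

## 3. Analysis of the algorithm

Let $E=V-V_T$ be the error in the estimate.

THEOREM 1: If $V_T$ is constant, a complete iteration with $\lambda=\gamma/(\gamma+1)$ lowers the rank of $E$.

PROOF: Put $y=g^*-g$. By (1) and Step 1, $V_Ty=-Vg$, so $Ey=Vg^*=r$. As $E$ is symmetric, $r^{\mathsf T}=y^{\mathsf T}E$, and Step 3 reads

$$E^+=PE,\qquad\text{where}\quad P=I+(\lambda-1)\,ry^{\mathsf T}/\rho. \tag{3}$$

Since $y\cdot r=(1+\gamma)\rho$,

$$Pr=\bigl(\lambda(1+\gamma)-\gamma\bigr)\,r, \tag{4}$$

which is zero for the given $\lambda$. Thus $P$ maps the range of $E$ onto the range of $E^+$, and annihilates the non-zero vector $r=Ey$ in the former. The dimension therefore falls. *QED.*

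## 4. Convergence

To identify the point returned, we use the standard completion of a square.

THEOREM 2: If $V$ is positive definite and the iteration is complete, then $V^+$ is positive definite.

PROOF: Given $u\neq0$, put $\tau=r\cdot u/\rho$ and $w=u-\tau g^*$. Then $w\cdot Vg^*=w\cdot r=0$, so

$$u\cdot V^+u=u\cdot Vu+(\lambda-1)\tau^2\rho=w\cdot Vw+\lambda\tau^2\rho .$$

This is positive, because $\lambda\rho>0$ and $w$ and $\tau$ are not both zero. *QED.*

We can now prove Davidon's theorem.

THEOREM 3: Suppose that $V_T$ is constant, that $\phi$ has a unique minimum, that $V^{(0)}$ is positive definite, and that $\alpha\le\gamma/(\gamma+1)\le\beta$ in every complete iteration. Then:

(a) for every $\epsilon>0$, the algorithm stops after at most $N$ complete iterations;

(b) if it completes $N$ iterations, $V^{(N)}=V_T$;

(c) if $\epsilon$ is sufficiently small, it returns the exact minimum.

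PROOF: The rank of $E$ is initially at most $N$. By (2) and Theorem 1, it falls in every complete iteration. This proves (a) and (b).

For (c), note that $\epsilon$ does not affect the iterates, but only decides where their sequence is cut off. Let $\rho^{(0)},\rho^{(1)},\dots$ be the values obtained with the test $\rho\le0$ in Step 2, and take $\epsilon$ smaller than every positive $\rho^{(n)}$ with $n\le N$. By (a), the algorithm stops at some $n\le N$, and there we must have $g^*\cdot Vg^*=\rho^{(n)}\le0$. By Theorem 2, $g^*=0$. The gradient also vanishes at the minimum, and by (1) it vanishes at only one point. Hence $x^*$ is the minimum. *QED.*

Equations (3) and (4) hold for every $\lambda$, so they also describe what happens when the bounds do intervene.

COROLLARY: Let $V_T$ be constant and let $V^{(0)}$ be any symmetric matrix. If $n$ iterations have been completed, and $\lambda=\gamma/(\gamma+1)$ in exactly $k$ of them, then

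$$\operatorname{rank}(V^{(n)}-V_T)=\operatorname{rank}(V^{(0)}-V_T)-k .$$

PROOF: By (3), $P$ can annihilate only multiples of $r$. By (4), it is therefore non-singular unless $\lambda=\gamma/(\gamma+1)$. In that case its null space is the line through $r$, which lies in the range of $E$, so the rank falls by exactly one. *QED.*

The corollary does not bound the number of the other $n-k$ iterations, and so does not assert termination without the condition on $\gamma$.

## 5. Conclusion

The null space proof establishes that $Eu=0$ implies $E^+u=0$, and separately that $E^+y=0$ while $Ey\neq0$. It then compares two nested subspaces. In the present proof the hereditary step and the nesting disappear: the update is factored, and the factor is applied to one vector.

The ingredients that remain are Davidon's. The relation $Ey=r$ occurs in the proof of his Theorem 3, and the scalar in (4) is the one he computes for his Theorem 5. Both his hereditary property and his relation $V^+(g^*-g)=x^*-x$ can be read off from (3) and (4), but termination is obtained without passing through them.

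Against the textbook induction, this removes all reference to past steps and their independence. Against the shortest null space proof, which is already brief, the saving is modest: one argument takes the place of two.
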